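# Scalar piecewise quadratic tests for gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study gradient descent with $N$ predetermined steps on convex 1-smooth functions of one variable that are piecewise quadratic with at most $k$ pieces. For $k\le N$ and unit initial distance, the minimax error lies between $ck^{\alpha}/N^2$ and $C_\varepsilon k^{1+\varepsilon}/N^2$, where $\alpha>0$ is absolute and $\varepsilon>0$ is arbitrary. In particular, for each $N$ one schedule has error $O(N^{-2})$ on all such quadratics and Huber functions, symmetric or not. The quadratic–Huber lower bound therefore has the correct order on the whole family from which its tests are drawn, and no scalar family with boundedly many quadratic pieces improves its exponent. The upper bound extends to separable sums in every dimension. The schedules are deterministic, but their existence is proved by a probabilistic argument.

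## 1 The test classes and their minimax errors

For $k\ge1$, let $\mathcal P_k$ consist of the convex functions $f:\mathbb R\to\mathbb R$ that attain a minimum and whose derivative is 1-Lipschitz and affine on each of at most $k$ intervals covering the line. For $h\in\mathbb R^N$, write $x_j=x_{j-1}-h_jf'(x_{j-1})$ and put

$$W_k(h)=\sup_{\substack{f\in\mathcal P_k,\ x_*\in\arg\min f\\ |x_0-x_*|\le1}}\bigl(f(x_N)-f(x_*)\bigr),\qquad E_{N,k}=\inf_{h\in\mathbb R^N}W_k(h).\tag{1}$$

The class $\mathcal P_1$ consists of quadratics. The class $\mathcal P_3$ contains every Huber function, given by $f'(x)=\max\{-t_-,\min\{\lambda x,t_+\}\}$ with $0\le\lambda\le1$ and $t_\pm>0$.

Bell [4] tests schedules on quadratics and on Huber orbits that stay in an affine piece. He shows that the best bound from these tests is asymptotic to $0.30419\ldots/N^2$. His tests do not see the order of the steps, and his Huber orbits never cross the minimizer. We ask whether the exponent two survives when all orbits are allowed, and how many pieces a scalar test needs in order to change it.

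Chebyshev steps give the order $N^{-2}$ on quadratics [10]. On all smooth convex functions, in unrestricted dimension, the optimal order is $N^{-\log_2(1+\sqrt2)}\approx N^{-1.27}$, by Altschuler and Parrilo [2] and Jeong and Hong [7]. We know of no published upper bound of better order than this on the full Huber family.

**Theorem 1.1.** *There are absolute constants $c,\alpha>0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that*

$$\frac{c\,k^{\alpha}}{N^2}\le E_{N,k}\le\frac{C_\varepsilon\,k^{1+\varepsilon}}{N^2}\qquad(1\le k\le N).\tag{2}$$

*The upper bound is achieved by a nonnegative schedule depending only on $N$, $k$ and $\varepsilon$.*

Thus $E_{N,k_N}=O(N^{-2})$ exactly when $k_N$ is bounded, and $E_{N,k_N}=N^{-2+o(1)}$ exactly when $k_N=N^{o(1)}$. We do not determine the correct power of $k$, and our constants are very large.

Knowledge of $N$ matters. Tsai, Fatkhullin, Zhang and He [9] use only functions in $\mathcal P_3$ to exclude the rate $o(N^{-4/3})$ for a single infinite positive schedule.

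**Corollary 1.2.** *Let $e_1,\dots,e_d$ be an orthonormal basis of $\mathbb R^d$, and let $f(x)=\sum_i\phi_i(\langle e_i,x\rangle)$ with $\phi_i\in\mathcal P_k$. For every $x_0$ and every minimizer $x_*$, the schedule of Theorem 1.1 gives*

$$f(x_N)-f(x_*)\le C_\varepsilon\,k^{1+\varepsilon}\,\|x_0-x_*\|^2/N^2 .$$

Three ingredients of the upper bound have close precedents.

- We surround each long step by shorter ones. He and Jiang [6] make insertions at the same scale to control errors caused by a Lipschitz Hessian; see also the stable orderings in [1].
- We sample Chebyshev steps independently. Altschuler and Parrilo [3] use independent arcsine steps to obtain almost sure rates on separable strongly convex functions.
- We order blocks of different scales by the recursion for universal trees from the theory of parity games [5, 8].

Sections 2–4 construct a block with $O(\sqrt T)$ steps and sum of order $T$. It makes progress wherever the derivative is small on one side of the minimizer or nearly linear on a long range. Section 5 orders the blocks, and Section 6 proves the upper bound and the corollary. Section 7, which is independent of the others, proves the lower bound.

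## 2 Guarded blocks

Translate so that $x_*=0$ and $f(0)=0$. Then $g=f'$ is nondecreasing and 1-Lipschitz, and $g(0)=0$. Until Section 6 we do not need $g$ to be piecewise affine.

A *word* is a finite list of nonnegative steps, and a *subword* is a consecutive part of it. Let $w(x)$ be the final iterate of the word $w$ started at $x$. Put

$$\Phi_w(R)=\max_{|x|\le R}|w(x)|,\qquad \gamma(R)=\min\{g(R),-g(-R)\},\qquad \Sigma_{ij}=\sum_{i<l<j}h_l .$$

Both $\Phi_w$ and $\gamma$ are nondecreasing.

**Lemma 2.1 (Overshoot).** *If $x_i,\dots,x_{j-1}$ are negative, then $|g(x_{j-1})|\le|x_i|/(1+\Sigma_{ij})$. If also $h_j\ge1$, then*

$$x_j\le\frac{h_j-1}{1+\Sigma_{ij}}\,|x_i|.\tag{3}$$

*Proof.* Put $t=|g(x_{j-1})|$. The listed iterates increase, so their derivatives have modulus at least $t$. Hence $t\le|x_{j-1}|\le|x_i|-t\Sigma_{ij}$. Moreover $x_j=h_jt-|x_{j-1}|\le(h_j-1)t$. $\square$

For a power of two $M$, let

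$$\mathcal H_M=\{\sin^{-2}(i\pi/2M):1\le i\le M\}\subset[1,M^2].$$

These sets increase with $M$. The numbers $\eta_q=\max\mathcal H_{2^q}$ satisfy

$$\eta_0=1,\qquad 2\le\eta_{q+1}/\eta_q\le4,\qquad \tfrac25\,4^q\le\eta_q\le4^q .$$

Let $\kappa\le320^{-3}$ be a positive absolute constant, to be chosen in Section 3. Fix a scale $T=M^2$ and put $s=T/\kappa$.

We define the *guard* $G(y)$, for $0\le y\le T$, and the *guarded step* $\langle h\rangle$ recursively. The guard is empty if $y<1$. Otherwise let $p$ be the largest index with $\eta_p\le y$. Then

$$G(y)=\langle\eta_0\rangle^8\cdots\langle\eta_p\rangle^8\,\langle\eta_p\rangle^8\cdots\langle\eta_0\rangle^8,\qquad \langle h\rangle=G(h^2/s)\;h\;G(h^2/s),$$

where powers denote repetition. The recursion ends because $h^2/s\le\kappa h$. All steps of $G(y)$ are at most $y$. If $y\ge1$, one of them exceeds $y/4$, and their sum exceeds $4y$.

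A *block* of scale $T$ is a word

$$B=G(T)\,\langle\xi_1\rangle\cdots\langle\xi_n\rangle\,G(T),\qquad \xi_l\in\mathcal H_M.\tag{4}$$

The $\xi_l$ are its *main steps*, and all other entries are *guard steps*. Every step belongs to $\mathcal H_M$ and is the center of its own guarded step.

Call a word *tapered* if each of its steps $h$ has sum at least $2(h-1)$ before it and sum at least $2(h-1)$ after it.

**Lemma 2.2.** *Guards and blocks are tapered. The steps of $G(y)$ satisfy $\sum h^{1/3}\le160y^{1/3}$. Any two positions $1\le i<j$ of a block satisfy*

$$h_i(h_j-1)\le s\,(1+\Sigma_{ij}).\tag{5}$$

*Proof.* A displayed center $\eta_q$ of $G(y)$ with $q\ge1$ has sum at least $8\eta_{q-1}\ge2\eta_q$ on each side. Every other step equals one or lies in a smaller guard, so guards are tapered by induction. A main step has a copy of $G(T)$ on each side, so blocks are tapered too.

By induction, the sum of cube roots in $\langle h\rangle$ is at most $h^{1/3}(1+320\kappa^{1/3})\le2h^{1/3}$. The sum for $G(y)$ is therefore at most $32y^{1/3}/(1-2^{-1/3})\le160y^{1/3}$.

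The guarded steps centered at $i$ and $j$ are disjoint or nested. If they are disjoint, a guard of each lies between the two positions, and $1+\Sigma_{ij}\ge\max\{h_i,h_j\}^2/s$. If $j$ lies in the guard following $i$, then $h_j-1\le\Sigma_{ij}$. If $i$ lies in the guard preceding $j$, then $h_i\le1+\Sigma_{ij}$. All steps are at most $s$, so (5) follows in each case. $\square$

**Lemma 2.3 (One slow side).** *Let $B$ be a block of scale $T$, and suppose that $s\gamma(R)\le R/2$ or $T=1$. Then every orbit of $B$ started in $[-R,R]$ stays there, and*

$$\Phi_B(R)\le\max\{R',\,R-T\gamma(R')\}\qquad(R/2\le R'\le R).$$

*Proof.* An orbit with no change of sign moves toward zero. While it is outside $[-R',R']$, a step $h$ moves it by at least $h\gamma(R')$. The sum of the block is at least $T$, so such an orbit obeys both claims. When $T=1$, all steps equal one and no sign changes.

Otherwise reflect, if necessary, so that $g(R)=\gamma(R)$. We show that all iterates from the first change of sign onward lie in $[-R/2,R/2]$.

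If $x_0<0$, the first positive iterate is at most $R/2$, by (3) and tapering. A step $i$ from $(0,R]$ to the negative side gives $|x_i|\le h_i\gamma(R)\le R/2$. By (3) and (5), the next positive iterate is at most $s\gamma(R)\le R/2$. Induction over the changes of sign completes the proof. $\square$

## 3 The choice of the main steps

Let $g_{a,b}(x)$ equal $ax$ for $x\ge0$ and $bx$ for $x\le0$. Write $\|w\|_{a,b}$ for $\Phi_w(1)$ when $g=g_{a,b}$. For a subword of a block, also put

$$[w]_a=\prod_{\text{main steps}}|1-ah|\prod_{\text{guard steps}}\max\{1,ah\}.$$

Given $a$ and $T$, we use the abbreviations

$$u=aT,\qquad v=\max\{1,u\}^{2/5},\qquad b_*=\frac{32(1+u)^2}{\kappa T}.\tag{6}$$

**Proposition 3.1.** *The absolute constant $\kappa$ can be chosen so that the following holds. For each $u_0\in(0,1]$ there is a constant $A$, and for every scale $T$ there is a block $B_T$ with at most $A\sqrt T$ steps and sum at most $AT$, such that*

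$$\max\{\|B_T\|_{a,b},[B_T]_a\}\le e^{-2v},\qquad \max\{\|w\|_{a,b},[w]_a\}\le e^{Av}\tag{7}$$

*for every subword $w$ of $B_T$ and all $u_0/T\le a\le b\le\min\{1,b_*\}$.*

*Proof.* We sample the main steps, control a finite grid of slopes, and then pass to all slopes.

*The distribution.* For a power of two $M'$ and $\lambda=\sin^2\phi$,

$$\prod_{h\in\mathcal H_{M'}}(1-\lambda h)=\frac{\sin(2M'\phi)}{2M'\tan\phi}.$$

If $\lambda M'^2\ge1$, this has modulus at most $1/2$. Otherwise all factors lie in $[0,1]$, and one of them is at most $1-\frac25\lambda M'^2$. In both cases the modulus is at most $\exp(-\frac25\min\{1,\lambda M'^2\})$.

Draw $d\in\{0,\dots,\log_2M\}$ with probability proportional to $2^{-d/5}$; the normalizing sum is less than $8$. Then draw $\xi$ uniformly from $\mathcal H_{M/2^d}$. Put $\ell(z)=\min\{z,z^{2/5}\}$. Keeping only the term $d=\max\{0,\lfloor\log_4\lambda T\rfloor\}$ gives

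$$\mathbb E\log|1-\lambda\xi|\le-\frac{\ell(\lambda T)}{40M}\qquad(0<\lambda\le1).\tag{8}$$

The inequality $\sin(i\pi/2M')\ge i/M'$ gives the first of the following bounds, and integration gives the others:

$$\mathbb P(\xi\ge y)\le y^{-1/2},\qquad \mathbb E\min\{1,\lambda\xi\}\le2\sqrt\lambda,\qquad \mathbb E(\xi/T)^{2/3}\le4/M.\tag{9}$$

Use $n=mM$ independent copies of $\xi$ in (4), where $m\ge\kappa^{-1/3}$ is a large integer depending on $u_0$. With probability at least $1/2$, we have $\sum_l(\xi_l/T)^{2/3}\le8m$. On this event, Lemma 2.2 gives

$$\sum_l\xi_l\le8mT,\qquad \sum_{\text{guard steps}}h^{1/3}\le2880\,m\,(\kappa T)^{1/3}\le9mT^{1/3}.\tag{10}$$

The block then has at most $10m\sqrt T$ steps and sum at most $17mT$.

*The grid.* For each $\rho\in\{u_0/2,u_0,2u_0,4u_0,\dots\}$, set

$$U=\frac{32(1+2\rho)^2}{\kappa},\qquad K=\lceil120mU\rceil,\qquad \Lambda=2\log(40KU),\qquad L=\frac{m\,\ell(\rho)}{640}.$$

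The reciprocals of $\mathcal H_M$ cut $[0,1]$ into intervals of length at least $1/T$. At most $1+\sqrt U$ of these meet $[0,U/T]$, and those lie in $[0,10U/T]$. Divide each of them into $2K$ equal parts. The *grid* consists of the interior division points that are at least $\rho/(2T)$.

A grid point $\lambda$ is at distance at least $1/(2KT)$ from every reciprocal. Considering $\lambda h\le1/2$ and $\lambda h>1/2$ separately, we obtain

$$\bigl|\log|1-\lambda h|\bigr|\le\Lambda\min\{1,\lambda h\}\qquad(h\in\mathcal H_M).\tag{11}$$

Take $\vartheta=c_1\Lambda^{-2}(1+\rho)^{-1/5}$. If $c_1=c_1(\kappa,u_0)$ is small, then $\vartheta\Lambda\le1$, and $160\vartheta\Lambda^2\sqrt z\le\ell(z)$ for $\rho/2\le z\le10U$. Now use $e^x\le1+x+x^2$ for $|x|\le1$, together with (8), (9) and (11). At every grid point,

$$\mathbb E\,|1-\lambda\xi|^{\vartheta}\le\exp\Bigl(-\frac{\vartheta\,\ell(\lambda T)}{80M}\Bigr)\le e^{-4\vartheta L/n}.\tag{12}$$

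Fix grid points $a',b'$, an index $i$, and a starting point $\pm1$. Run $\langle\xi_i\rangle\langle\xi_{i+1}\rangle\cdots$ on $g_{a',b'}$. Let $\lambda_l'\in\{a',b'\}$ be the slope on the side occupied when $\langle\xi_l\rangle$ begins. This slope depends only on $\xi_i,\dots,\xi_{l-1}$. By (12) and the maximal inequality for nonnegative supermartingales, the bounds

$$\sum_{l=i}^j\log|1-\lambda'_l\xi_l|\le L-\frac{4L(j-i+1)}{n}\qquad(i\le j\le n)\tag{13}$$

hold together except with probability at most $e^{-\vartheta L}$.

We require (13) for all grid pairs, both starting points, and all $i$ such that $i=1$ or $\xi_{i-1}\ge T/U$. The last condition is independent of (13), and by (9) the expected number of these indices is at most $1+m\sqrt U$. For this $\rho$, the probability of a failure is therefore at most

$$(mU)^{C}\exp\Bigl(-\frac{c_2\,m\,(1+\rho)^{1/5}}{\log^2(mU)}\Bigr),$$

with $C$ absolute and $c_2=c_2(\kappa,u_0)>0$. The sum over $\rho$ tends to zero as $m\to\infty$, uniformly in $T$. For large $m$, we may thus fix a sample satisfying (10) and all the required bounds (13).

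*Rounding the slopes.* Let $a,b$ be as in the statement, and choose $\rho$ with $\rho<u\le2\rho$. Then $bT\le U$. By continuity we may assume that neither slope is a reciprocal of $\mathcal H_M$.

Move each slope $\lambda\in\{a,b\}$ toward the midpoint of its interval, stopping at the first division point $\lambda'$. This is a grid point, and the move does not change the signs along any orbit.

Let $\Delta$ be the length of the interval. If $1/h$ lies on the side from which we moved, then $|1-\lambda h|\le|1-\lambda'h|$. Otherwise $|\lambda'-1/h|\ge\Delta/2$, and

$$\frac{|1-\lambda h|}{|1-\lambda'h|}\le1+\frac{\Delta}{2K|\lambda'-1/h|}\le1+\frac{h(\Delta+2\lambda')}{2K}\le\exp\Bigl(\frac{15Uh}{KT}\Bigr).$$

By (10), the bounds (13) remain true for the unrounded slopes $\lambda_l\in\{a,b\}$ if one is added to the right side.

*The effect of the guards.* Call a guard step *large* if $ah>1$, and let $\nu$ be the number of large guard steps. There are none unless $\rho\ge1/2$, and (10) gives $\nu\le2880m(2\kappa\rho)^{1/3}$. Since $1/3<2/5$, a small absolute choice of $\kappa$ ensures

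$$3\nu\log U\le L\tag{14}$$

for all $m$ and $\rho$.

Every step multiplies $|x|$ by at most $U$, and by at most one if it preserves the sign. A stretch of guard steps with no large step cannot leave the positive side. It therefore changes sign at most once and has norm at most $U$. If it begins a guard, its norm is at most one, by (3) and tapering. Hence an initial part of a guard with $\nu'$ large steps has norm at most $U^{2\nu'}$, and an arbitrary part has norm at most $U^{2\nu'+1}$.

The main step $\xi_l$ multiplies $|x|$ by $|1-\lambda_l\xi_l|$ unless its preceding guard changes the sign. In that case the guard contains a step above $1/\lambda_l$, so $\lambda_l\xi_l>2$. There are two possibilities.

- The change is from negative to positive. The true multiplier $|1-a\xi_l|$ is then at most $|1-b\xi_l|$.
- The change is from positive to negative. The guard then contains a large step, and the true multiplier is at most $U\le U|1-a\xi_l|$.

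Now take a subword $w$. Its main steps smaller than $T/U$ have multiplier at most one. Bound its first remaining main step by $U$, and apply (13) to all main steps after that one. With the guard estimates and (14), this gives

$$\log\|w\|_{a,b}\le L+1+(3\nu+2)\log U\le2L+1+2\log U .$$

For the whole block, (13) with $i=1$ and $j=n$ gives $\log\|B_T\|_{a,b}\le-2L+1$.

The same two bounds hold for $[\,\cdot\,]_a$: use the pair $(a,a)$ for the main steps, and note that the guard factors have product at most $U^\nu$. Choosing $m$ and then $A$ sufficiently large proves (7). $\square$

## 4 Contraction on nearly linear ranges

The next lemma places no condition on $g$ in a small neighborhood of the minimizer, although orbits may enter that neighborhood many times.

**Lemma 4.1.** *There is $D_0\ge4$, depending only on $u_0$, with the following property. Let $u_0/T\le a\le1$, $D\ge D_0v$ and $\delta=e^{-D/2}$. Suppose that $|g(x)-ax|\le\delta ax$ on $[\delta R,R/\delta]$, and that one of the following holds throughout this interval:*

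*(i) $|g(-x)+bx|\le\delta bx$, for some fixed $b\in[a,1]$;*

*(ii) $-g(-x)\ge ax/(4\delta)$.*

*Then $\Phi_{B_T}(R)\le e^{-v}R$, and every orbit of $B_T$ started in $[-R,R]$ satisfies $|x_j|\le e^{D/8}R$.*

*Proof.* Rescale so that $R=1$. On $[0,\delta]$, both $g(x)$ and $ax$ lie in $[0,2a\delta]$. Hence

$$|g(x)-ax|\le a\sqrt\delta\qquad(0\le x\le e^{D/8}).\tag{15}$$

Redefine $g$ outside $[-e^{D/8},e^{D/8}]$ by affine continuation. Use slope $a$ on the right. On the left, use slope $b$ in the first case below and slope one in the second. We will show that the orbit stays in this interval, so the change has no effect.

Choose $D_0$ so large that $e^{Av}+1\le e^{D/8}$, that $a/(4\delta)\ge b_*$, and that

$$(A+1)\,e^{Av}\,Tb_*\sqrt\delta\le e^{-2v}.\tag{16}$$

This is possible because $u\ge u_0$ and $1+u\le2v^{5/2}$.

*First case: (i) holds with $b\le b_*$.* Then $|g-g_{a,b}|\le b_*\sqrt\delta$ everywhere.

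Let $F$ be linear on each half-line, and let $I,I'$ be intervals containing zero. Every point of $I+I'$ is a sum of a point of $I$ and a point of $I'$ of the same sign. Thus $F(I+I')\subset F(I)+F(I')$. Applying this at each step gives

$$|x_j|\le\|h_1\cdots h_j\|_{a,b}+\sum_{i\le j}\|h_{i+1}\cdots h_j\|_{a,b}\,h_i\,b_*\sqrt\delta .$$

By (7) and (16), this is at most $e^{Av}+1$ at all times and at most $2e^{-2v}\le e^{-v}$ at the end.

*Second case: all remaining possibilities.* Put $b_0=b_*/2$ and $\zeta=Tb_0\delta$. Then $-g(-x)\ge b_0x$ for $x\ge\delta$, and in particular $b_0\le1$.

Consider a maximal run $x_i,\dots,x_{j-1}$ of negative iterates. Its *exit* is $x_j$, or the final iterate if the block ends first.

Suppose that $i=0$ or $h_i\ge1/(2a)$. The next steps form the guard $G(T)$ or $G(h_i^2/s)$, whose argument is at least $4/b_0$. This guard contains a step of size at least $1/b_0$.

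- If step $j$ belongs to this guard, call the run *short*. Then $x_j\le|x_i|$, by (3) and tapering.
- Otherwise a step of size at least $1/b_0$ is applied at some $x<0$ and leaves the iterate negative. This forces $|g(x)|<b_0|x|$, so $|x|<\delta$ and $|g(x)|<b_0\delta$. The exit then has modulus at most $\zeta$.

Suppose instead that $i\ge1$ and $h_i<1/(2a)$. Then $g(x_{i-1})>2ax_{i-1}$, so $x_{i-1}<\delta$ and $|x_i|\le2a\delta h_i$. By (3) and (5), the exit has modulus at most $2as\delta\le\zeta$.

Thus every run that is not short has an exit of modulus at most $\zeta$. A short run uses only guard steps, whose factors in $[\,\cdot\,]_a$ are at least one, and it never exceeds its initial modulus. By (15), a step from the nonnegative side gives

$$|x_j|\le[h_j]_a\,x_{j-1}+h_ja\sqrt\delta .$$

Iterate this from the last exit of a run that is not short, or from time zero if there is none. We obtain

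$$|x_j|\le\max\{[h_1\cdots h_j]_a,\ e^{Av}\zeta\}+e^{Av}ATa\sqrt\delta .$$

This covers every iterate except the later points of runs that are not short. Those are smaller in modulus than the first point of their run, and at most $\zeta$ in modulus at the final time. Again (7) and (16) give both conclusions. $\square$

## 5 A universal order for the blocks

A block whose scale is too large for the current radius can undo earlier progress. We need one order of scales that succeeds whatever the positions of the pieces.

Let $\mathsf L_0,\mathsf L_1,\dots$ be words, called *letters*. For a given $g$, a radius $R$ is *$j$-stable* if $\Phi_{\mathsf L_i}(R)\le R$ for all $i\le j$.

A *ladder of height $J$* consists of radii $R_0>\dots>R_r$ and levels $p_1,\dots,p_r\in\{0,\dots,J\}$ such that:

- $R_0$ and $R_r$ are $J$-stable;
- both ends of the *cell* $[R_l,R_{l-1}]$ are $p_l$-stable;
- $\Phi_{\mathsf L_{p_l}}(R_{l-1})\le R_l$.

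We allow $r=0$. A cell is a *valley* if no adjacent cell has a strictly lower level.

Let $\mathsf U_{0,J}$ and $\mathsf U_{i,-1}$ be empty words, and define

$$\mathsf U_{i,J}=\mathsf U_{i-1,J}\ \mathsf L_J\ \mathsf U_{i,J-1}\ \mathsf L_J\ \mathsf U_{i-1,J}.\tag{17}$$

**Lemma 5.1.** *For every ladder of height $J$ with fewer than $2^i$ valleys, $\Phi_{\mathsf U_{i,J}}(R_0)\le R_r$. If $Q>1$ and each $\mathsf L_j$ has at most $C_0Q^{j/2}$ steps, then $\mathsf U_{i,J}$ has at most $2C_0(\theta^i-1)Q^{J/2}$ steps, where $\theta=2/(1-Q^{-1/2})$.*

*Proof.* Use induction on $i+J$. For an empty ladder, the first claim is the stability of $R_0$. A nonempty ladder has a valley. Choose one with fewer than $2^{i-1}$ valleys on each side.

If this valley has level $J$, take it as the middle of the ladder. Otherwise take the maximal sequence of cells of level below $J$ that contains it, together with the adjacent cells of level $J$, where these exist. In either case all cut points are $J$-stable.

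The parts before and after the middle are ladders of height $J$. They acquire no new valleys, because each loses only a neighbor of level $J$. Similarly, the cells of the middle with level below $J$ form a ladder of height $J-1$ with fewer than $2^i$ valleys.

The five factors in (17) now pass through the five parts in order. A factor whose part is empty preserves the corresponding stable radius.

The length bound follows by induction from (17), using $2\theta^{i-1}-1\le(\theta^i-1)(1-Q^{-1/2})$. $\square$

## 6 The upper bound

Choose a power of four $Q$ with $\theta\le2^{1+\varepsilon/2}$. Apply Proposition 3.1 with $u_0=\min\{\kappa/4,1/Q\}$. In this section, unspecified constants depend only on $\varepsilon$.

Fix $f\in\mathcal P_k$. Cut $(0,\infty)$ at $1/k,2/k,\dots,1$ and at the moduli of the breakpoints of $g$. On each of the resulting intervals, of which there are at most $2k$, both $g(R)$ and $-g(-R)$ have the form $t+\lambda R$. Cut again at their crossing point and at their two points $|t|/\lambda$, when these exist in the interval.

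This gives at most $8k$ *gaps* $(r_1,r_2)$. On a gap, $\gamma$ equals one of the two affine functions. Each of the two functions is of one of the following types:

- *flat*: $0\le\lambda R\le t$ throughout the gap;
- *linear*: $\lambda>0$ and $|t|\le\lambda r_1$.

In a gap where $\gamma(R)=t+aR$ is linear, put

$$D(R)=\min\{\log(R/r_1),\log(r_2/R)\}.$$

The closure in $(0,\infty)$ of the set where $D(R)>D_0$ is the *deep* part of the gap. The rest of this gap, and every other gap, is *shallow*. Define

$$\Theta(R)=\begin{cases}a^{-1}\bigl(D(R)/D_0\bigr)^{5/2}&\text{on deep parts},\\[2pt] \kappa R/\bigl(2\gamma(R)\bigr)&\text{on shallow parts}.\end{cases}$$

The half-line splits into at most $32k$ closed *segments*, each deep or shallow, on which $\Theta$ is monotone and continuous with values in $(0,\infty]$. At a common endpoint either value of $\Theta$ may be used. Inspection of the first and last gaps shows that $\Theta\to\infty$ as $R\to0$ and as $R\to\infty$.

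**Lemma 6.1.** *Let $T$ be a power of $Q$ with $T\le\max\{1,\Theta(R)\}$. If $R$ is deep and $aT\ge u_0$, then Lemma 4.1 applies with $D=D(R)$, after a reflection if necessary. Otherwise Lemma 2.3 applies. In both cases $\Phi_{B_T}(R)\le R$.*

*Proof.* For shallow $R$, the hypothesis of Lemma 2.3 follows from the definition of $\Theta$. For deep $R$ with $aT<u_0$, it follows from $s\gamma(R)\le2asR\le R/2$.

In the remaining case, $\Theta\ge1/a\ge1$. Hence $T\le\Theta$, and $D\ge D_0v$. Reflect so that $\gamma=g$ on the gap. For $x\in[\delta R,R/\delta]$ we have $r_1\le\delta x$ and $x\le\delta r_2$. In particular, $|g(x)-ax|\le\delta ax$.

If $-g(-x)$ is linear with slope $b\ge a$, then (i) holds in the same way. If its slope is below $a$, it lies between $g(x)$ and $(1+\delta)ax$, so (i) holds with $b=a$.

If $-g(-x)$ is flat, then $r_2<\infty$, because this function dominates $g$. Thus

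$$-g(-x)\ge-g(-r_2)/2\ge g(r_2)/2\ge ar_2/4\ge ax/(4\delta),$$

which is (ii). $\square$

**Proposition 6.2.** *There is an integer $m'$, depending only on $\varepsilon$, such that the letters $\mathsf L_j=(B_{Q^j})^{m'}$ have the following property. For every $f\in\mathcal P_k$ and $T=Q^J$, there is a ladder of height $J$ with at most $32k$ valleys and $R_0\ge1$. Moreover $\Phi_{B_T}(R_r)\le R_r$, and every orbit of $B_T$ started in $[-R_r,R_r]$ stays in an interval $[-R^*,R^*]$ with*

$$R^*\le1,\qquad \gamma(R^*)\le\frac1{kT}.\tag{18}$$

*Proof.* *The ends.* Let $R_0$ be the least radius at least one where $\Theta\ge T$. Lemma 6.1 shows that it is $J$-stable.

If $\gamma(1/k)\le\kappa/(2kT)$, let $R_r$ be the largest radius in $[1/k,1]$ where $\gamma\le\kappa/(2kT)$. Lemma 2.3 applies there at every scale up to $T$, and we take $R^*=R_r$.

Otherwise let $R_r$ be the largest radius at most $1/k$ where $\Theta\ge T$. Lemma 6.1 applies there at every scale up to $T$.

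- If $R_r$ is shallow, or if it is deep and $aT<u_0$, then $\gamma(R_r)\le\kappa R_r/(2T)$. We again take $R^*=R_r$.
- In the remaining case, take $R^*=e^{D/8}R_r\le e^{-7D/8}/k$. Then $\gamma(R^*)\le2aR^*\le2ue^{-7D_0v/8}/(kT)\le1/(kT)$.

*The cells.* Intersect each segment with $[R_r,R_0]$. Cut it into the maximal intervals on which

$$p=\min\bigl\{J,\max\{0,\lfloor\log_Q\Theta\rfloor\}\bigr\}$$

is constant, take their closures, and discard single points. These are the cells, with levels $p$. The levels are strictly monotone within a segment, so each segment contains at most one valley.

Consider a cell $[R',R]$ of level $p$, and put $T'=Q^p$. Throughout the cell, $T'\le\max\{1,\Theta\}$. By Lemma 6.1, each of its radii is preserved by every block $B_{Q^j}$ with $j\le p$. Also $\Theta\le QT'$ on the cell, unless $p=J$ and the cell lies in $[1/k,1]$.

It remains to show that a bounded number of copies of $B_{T'}$ reduces the radius from $R$ to $R'$. There are three kinds of cells.

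*Shallow cells with $\Theta\le QT'$.* The ratio $R/R'$ is bounded. Indeed, it is at most $e^{2D_0}$ if $\gamma$ is linear. If $\gamma$ is flat, then $\kappa x/(4t)\le\Theta(x)\le\kappa x/(2t)$. Since $\kappa T'/2\le\Theta\le QT'$, the ratio is at most $4Q/\kappa$.

For $x\in[R',R]$, Lemma 2.3 with inner radius $\max\{x/2,R'\}$ gives

$$\Phi_{B_{T'}}(x)\le\max\Bigl\{R',\ \Bigl(1-\frac{\kappa}{4Q}\Bigr)x\Bigr\}.$$

Boundedly many blocks therefore suffice.

*Cells of level $J$ in $[1/k,1]$.* The gaps in this range have ratio at most two, so these cells are shallow. They satisfy $R\le2R'$, $R-R'\le1/k$ and $\gamma(R')\ge\kappa/(2kT)$. By Lemma 2.3, $\lceil2/\kappa\rceil$ blocks suffice.

*Deep cells.* Here $aT'\ge a\Theta/Q\ge1/Q\ge u_0$. Put $v=\max\{1,aT'\}^{2/5}$. Then

$$\log(R/R')\le\max_{[R',R]}D\le D_0(aQT')^{2/5}\le D_0Qv .$$

By Lemma 4.1, each block reduces a radius in the cell by the factor $e^{-v}$. Hence $\lceil D_0Q\rceil$ blocks suffice.

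Let $m'$ be the largest of these three bounds. $\square$

*Proof of the upper bound in Theorem 1.1.* Choose $i$ with $32k<2^i\le64k$. For $T=Q^J$, use the schedule

$$\mathsf U_{i,J}\,(B_T)^k .\tag{19}$$

It does not depend on $f$. By Lemma 5.1, it has at most $Ck^{1+\varepsilon/2}\sqrt T$ steps.

Its first factor maps $[-1,1]$ into $[-R_r,R_r]$, by Lemma 5.1 and Proposition 6.2. During the last $k$ blocks, all iterates therefore stay in $[-R^*,R^*]$. Reflect so that $t=g(R^*)=\gamma(R^*)$, and let $x$ be the final iterate.

If $x\ge0$, then $f(x)\le xg(x)\le t\le1/(kT)$.

If $x<0$, let $x_l$ begin the last run of negative iterates within these $k$ blocks. Let $\Sigma$ be the sum of the steps after time $l$. Lemma 2.1 gives

$$f(x)\le|x|\,|g(x)|\le\frac{x_l^2}{1+\Sigma}.$$

If the run begins at the start of the $k$ blocks, this is at most $1/(kT)$. Otherwise $|x_l|\le h_lt$, and the guard following step $l$ gives $1+\Sigma\ge h_l^2/s$. The bound is then at most $st^2\le1/(\kappa k^2T)$.

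In all cases the error is at most $1/(\kappa kT)$. Take the largest $T=Q^J$ with $Ck^{1+\varepsilon/2}\sqrt T\le N$, and append zero steps to (19). This gives the upper bound in (2).

If no such $T\ge1$ exists, use $N$ unit steps. By Lemma 2.1, their error is at most $1/N\le Ck^{1+\varepsilon/2}/N^2$. $\square$

*Proof of Corollary 1.2.* The class $\mathcal P_k$ is preserved by translations and by the rescaling $\phi(x)\mapsto\phi(Rx)/R^2$. The scalar bound at initial distance $R$ is therefore multiplied by $R^2$. Gradient descent acts separately on the coordinates $\langle e_i,x\rangle$, and summing their bounds proves the claim. $\square$

## 7 The lower bound

We use derivatives that oscillate about a linear function. They weaken the cancellation at $\lambda h=1$ on which Chebyshev steps rely.

For $0<\delta\le1/8$, put $q=1+4\delta$. Let $\chi$ be the odd function that interpolates linearly between the values

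$$\chi(q^j)=q^j\bigl(1+(-1)^j\delta\bigr),\qquad j\in\mathbb Z .$$

Its slopes are $1\pm(q+1)/4\in(0,2)$, and $|\chi(x)-x|\le\delta|x|$. Define

$$\psi(z)=\begin{cases}1-(1+\delta)z,&0\le z\le1/4,\\ q^{-2}\bigl(|1-z|+\delta z\bigr),&z>1/4.\end{cases}$$

For every $r>0$ and $z\ge0$,

$$\max_{r/q^2\le x\le r}|x-z\chi(x)|\ge r\,\psi(z).\tag{20}$$

For $z\le1/4$ this follows by taking $x=r$. For $z>1/4$, take the better of two consecutive nodes in the interval.

**Lemma 7.1.** *There are $\delta\in(0,1/8]$, $\beta\in(1/2,1)$ and $C$ such that*

$$\int_{y_0}^y\log\psi(\lambda h)\,\lambda^{-1-\beta}\,d\lambda\ge-Cy^{-\beta}\log(1+yh)\qquad(0<y_0<y,\ h\ge0).\tag{21}$$

*Proof.* One has $\int_0^\infty\log|1-z|\,z^{-3/2}dz=0$. Indeed, the substitution $z=w^2$ and integration by parts reduce it to a multiple of the principal value of $\int_0^\infty dw/(w^2-1)$.

Subtracting this identity gives

$$\int_0^\infty\log\psi(z)\,z^{-3/2}dz\ge-35\delta+2^{-3/2}\int_1^2\log\Bigl(1+\frac{\delta}{z-1}\Bigr)dz\ge-35\delta+2^{-3/2}\,\delta\log\frac1\delta .$$

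Fix $\delta$ so small that the right side is positive. By dominated convergence, $\int_0^\infty\log\psi(z)\,z^{-1-\beta}dz>0$ for some $\beta\in(1/2,1)$.

The function $\log\psi$ changes sign once, from negative to positive. The integral over $[z_0,\infty)$ is therefore nonnegative for every $z_0\ge0$.

If $yh\le1$, then (21) follows from $|\log\psi(z)|\le Cz$. If $yh>1$, the preceding observation bounds the left side of (21) below by

$$-h^\beta\int_{yh}^\infty\log\psi(z)\,z^{-1-\beta}dz .$$

Since $\psi(z)\le1+z$, this proves (21). $\square$

*Proof of the lower bound in Theorem 1.1.* All constants below are absolute. For $h\in\mathbb R^N$, put

$$W=W_k(h),\qquad Z=N^2W,\qquad h_i^+=\max\{h_i,0\},\qquad S=\sum_ih_i^+ .$$

The quadratic tests show that $P(x)=x\prod_i(1-h_i^+x^2)$ has modulus at most $\sqrt{2W}$ on $[-1,1]$. The Joukowski bound, recalled in [4, Lemma 4.2], gives

$$|P(i\sqrt y)|\le\sqrt{2W}\,\bigl(\sqrt y+\sqrt{1+y}\bigr)^{2N+1}.$$

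Hence

$$\prod_i(1+yh_i^+)\le\sqrt{2W/y}\;e^{3N\sqrt y}\qquad(y>0).\tag{22}$$

Taking $y=N^{-2}$ yields $1+S/N^2\le e^3\sqrt{2Z}$. Therefore

$$Z\ge c,\qquad SW\le CZ^{3/2}.\tag{23}$$

This proves the claim for bounded $k$, so we may assume that $k$ is large.

For $0<\lambda\le1/2$, put $r_j=\prod_{i\le j}\psi(\lambda h_i^+)$. All $r_j$ lie in $[e^{-C\lambda S},e^{C\lambda S}]$. Keep only the nodes of $\chi$ needed to cover $[q^{-2}e^{-C\lambda S},e^{C\lambda S}]$ and its reflection. Interpolate linearly through the origin, and continue by constants beyond the outer nodes. Multiplying by $\lambda$ gives the derivative of an even convex 1-smooth function $f$ with at most $C_1(1+\lambda S)$ pieces.

The set of $j$th iterates from $[-1,1]$ is a symmetric interval. By induction it contains $[-r_j,r_j]$. For a nonnegative step this follows from (20), and a negative step can only enlarge the interval. Since $f(r_N)-f(0)\ge\lambda r_N^2/4$, we obtain

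$$\sum_i\log\psi(\lambda h_i^+)\le\frac12\log\frac{4W}{\lambda}\qquad\text{if }\lambda\le\tfrac12\text{ and }C_1(1+\lambda S)\le k.\tag{24}$$

Set $Y=c_3kZ^{-3/2}$ and $y=YW$. By (23) and $k\le N$, a small choice of $c_3$ makes (24) valid for all $\lambda\le y$.

If $Y\le32$, then $Z\ge ck^{2/3}$.

Otherwise take $y_0=16W$, so that $y\ge2y_0$. The sum in (24) is at most $-\log2$ on $[y_0,y]$. Integrate it against $\lambda^{-1-\beta}$, and apply (21) and then (22):

$$cW^{-\beta}\le Cy^{-\beta}\sum_i\log(1+yh_i^+)\le3Cy^{-\beta}N\sqrt y .$$

This says that $Z\ge cY^{2\beta-1}$. Substituting the value of $Y$ gives

$$Z\ge c\,k^{\alpha},\qquad \alpha=\frac{4\beta-2}{6\beta-1}\in\Bigl(0,\frac23\Bigr).$$

Both cases give the lower bound in (2). $\square$
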